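\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}

\title{A short proof of the heteroscedastic law of large numbers in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ostenberger and Stark bounded the mean squared distance from an arbitrary point of a Hadamard space to the inductive mean of independent random variables with different means and variances.
We prove their inequality by a single telescoping sum.
The bias still to come is added to the distance before squaring, which makes all error terms deterministic and removes the need for a separate first moment estimate of the inductive mean.
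The constant improves from $6$ to $4$.
The same computation yields a maximal inequality, and with it their strong law of large numbers under weaker assumptions.
\end{abstract}

\section{Introduction}

Hadamard spaces, such as Hilbert spaces, metric trees and the manifold of positive definite matrices, are a natural setting for averaging non-linear data.
The easiest average to compute in such a space is the inductive mean $S_n$, obtained by moving from $S_{n-1}$ a fraction $1/n$ of the way towards the new observation $X_n$.

For a square-integrable i.i.d.\ sample with mean $\mu$, Sturm \cite[Theorem 4.7]{sturm} showed that $\E(d(S_n,\mu)^2)\le \Var(X_1)/n$, and deduced a strong law for bounded samples.
The strong law was extended to integrable i.i.d.\ samples by Yokota \cite{yokota}, and a quantitative version is due to Pischke \cite{pischke-slln}.
Brunel and Serres \cite[Lemma 4.2]{brunel} adapted Sturm's estimate to independent variables with a common mean.
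When the means $\mu_k$ of the $X_k$ differ from $\mu$, Sturm's recursion acquires error terms, which appear in the work of Said \cite{said} on Markov chains.
For independent variables with arbitrary means, K\"ostenberger and Stark \cite[Theorem 1]{ks} gave the bound
\begin{equation}\label{eq:ks}
  \E(d(S_n,\mu)^2)\le \frac{6D_n}{n}\sum_{k=1}^n d(\mu_k,\mu)+\frac1{n^2}\sum_{k=1}^n\Var(X_k),
\end{equation}
where $D_n$ is the largest of the numbers $d(\mu_k,\mu)$ and $\E(d(X_k,\mu_k))$, $k\le n$.

Theirs is the only earlier proof of \eqref{eq:ks} known to us.
It is an induction in which Sturm's recursion is split into two parts, and each part is recentered by estimating a difference of squares.
One of the resulting errors involves the inductive mean itself.
Controlling it takes a second argument, which bounds $\E(d(S_n,\mu))$ through the $L^1$-contraction property of inductive means \cite{funano}.

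In the proof below this error never arises.
Instead of $d(S_k,\mu)$ we follow
\[
  k\,d(S_k,\mu)+\sum_{j=k+1}^n d(\mu_j,\mu),
\]
whose square grows in conditional expectation by at most an explicit deterministic amount at each step.
The pairing of the NPC inequality with the variance inequality is Sturm's, and is used in \cite{brunel,said,ks} as well.
Adding a tail sum of errors to a process is also a familiar device from stochastic approximation \cite{robbins}; see \cite{pischke-busemann} for an instance in Hadamard spaces, where the tail is added to the squared distance.
Our observation is that the tail can go \emph{inside} the square, because the NPC inequality survives this shift.
The note contains the following results.
\begin{enumerate}
  \item Theorem \ref{thm:main} is \eqref{eq:ks}, under the same hypotheses and with $5$ in place of $6$. Remark \ref{rem:constant} lowers the constant to $4$, and shows that it cannot be less than $3$.
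  \item Corollaries \ref{cor:lln} and \ref{cor:slln} contain the $L^2$ law and the strong law of \cite{ks}. For the latter, we need a bound on the second moments only, rather than on the supports.
\end{enumerate}

\section{Laws of Large Numbers via a Shifted Distance}

Let $(H,d)$ be a Hadamard space.
This means that $H$ is complete, that any $x,y\in H$ are joined by a unique constant speed minimal geodesic $t\mapsto x\oplus_t y$, $t\in[0,1]$, and that the NPC inequality
\begin{equation}\label{eq:npc}
  d(x\oplus_t y,z)^2\le (1-t)d(x,z)^2+t\,d(y,z)^2-t(1-t)d(x,y)^2
\end{equation}
holds for all $z\in H$ \cite[Proposition 2.3]{sturm}.

Random variables are Borel measurable and, by the usual convention that makes distances between them measurable, separably valued.
We write $X\in\mathcal L^2(H)$ if the function $z\mapsto\E(d(X,z)^2)$ is finite.
It then has a unique minimizer $\E(X)$ \cite[Proposition 4.3]{sturm}, and its minimum is $\Var(X)$.
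The inductive means of $X_1,X_2,\dots$ are
\[
  S_k=S_{k-1}\oplus_{1/k}X_k,\qquad k\ge1.
\]
Here $S_0$ is any fixed point of $H$; its choice is irrelevant, since $S_1=X_1$.

We use two direct consequences of \eqref{eq:npc}.
The first is classical, and we include its standard proof to keep the argument complete.

\begin{lemma}[Variance inequality, \cite{sturm}]\label{lem:var}
If $X\in\mathcal L^2(H)$ and $z\in H$, then
\[
  \E(d(X,z)^2)\ge d(\E(X),z)^2+\Var(X).
\]
\end{lemma}
\begin{proof}
Let $F(y)=\E(d(X,y)^2)$ and $\nu=\E(X)$. By minimality and \eqref{eq:npc},
\[
  0\le F(\nu\oplus_t z)-F(\nu)\le t\bigl(F(z)-F(\nu)-(1-t)d(\nu,z)^2\bigr).
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{lemma}[Shifted NPC inequality]\label{lem:shift}
Let $\mu\in H$, $c\ge0$ and $f=d(\cdot,\mu)+c$. For all $x,y\in H$ and $t\in[0,1]$,
\[
  f(x\oplus_t y)^2\le(1-t)f(x)^2+tf(y)^2-t(1-t)d(x,y)^2.
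\]
\end{lemma}
\begin{proof}
We have $f^2=d(\cdot,\mu)^2+2c\,d(\cdot,\mu)+c^2$.
The first summand satisfies \eqref{eq:npc}, and the others are convex along geodesics.
Indeed, inserting $d(x,y)\ge|d(x,\mu)-d(y,\mu)|$ into \eqref{eq:npc} gives $d(x\oplus_t y,\mu)^2\le\bigl((1-t)d(x,\mu)+t\,d(y,\mu)\bigr)^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_k\in\mathcal L^2(H)$, $k\ge1$, be independent with means $\mu_k=\E(X_k)$.
Let $\mu\in H$ and $D_n=\max_{1\le k\le n}\max\{d(\mu_k,\mu),\E(d(X_k,\mu_k))\}$.
Then, for every $n\ge 1$,
\begin{equation}\label{eq:main}
  \E(d(S_n,\mu)^2)\le B_n:=\frac{5D_n}{n}\sum_{k=1}^n d(\mu_k,\mu)+\frac1{n^2}\sum_{k=1}^n\Var(X_k).
\end{equation}
\end{theorem}

\begin{proof}
Write $a_k=d(\mu_k,\mu)$, $m_k=\E(d(X_k,\mu_k))$, $v_k=\Var(X_k)$ and $\F_k=\sigma(X_1,\dots,X_k)$.
For $0\le k\le n$, put
\[
  T_k=\sum_{j=k+1}^n a_j,\qquad W_k=k\,d(S_k,\mu)+T_k.
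\]
Fix $1\le k\le n$, and let $f=d(\cdot,\mu)+T_k/k$, $r=f(S_{k-1})$ and $u=f(\mu_k)$.
Then $W_k=kf(S_k)$ and $W_{k-1}=(k-1)r+u$.
Lemma \ref{lem:shift} with $t=1/k$ reads
\[
  W_k^2\le k(k-1)r^2+kf(X_k)^2-(k-1)d(S_{k-1},X_k)^2.
\]
By independence, conditioning on $\F_{k-1}$ amounts to fixing $S_{k-1}$ and integrating over $X_k$.
Since $f$ is $1$-Lipschitz, $0\le f(X_k)\le u+d(X_k,\mu_k)$ and $d(S_{k-1},\mu_k)\ge|r-u|$.
Applying Lemma \ref{lem:var} to the last term, we therefore obtain
\begin{equation}\label{eq:step}
\begin{split}
  \E(W_k^2\mid\F_{k-1})
  &\le k(k-1)r^2+k(u^2+2um_k+v_k)-(k-1)\bigl((r-u)^2+v_k\bigr)\\
  &=\bigl((k-1)r+u\bigr)^2+2ku\,m_k+v_k\\
  &=W_{k-1}^2+2(ka_k+T_k)m_k+v_k.
\end{split}
\end{equation}
Take expectations and sum over $k$. As $W_0=T_0$ and $W_n=n\,d(S_n,\mu)$, this gives
\begin{equation}\label{eq:sum}
  n^2\,\E(d(S_n,\mu)^2)\le T_0^2+2\sum_{k=1}^n(ka_k+T_k)m_k+\sum_{k=1}^n v_k.
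\end{equation}
Finally, $T_0\le nD_n$, $m_k\le D_n$ and $\sum_{k=1}^n(ka_k+T_k)\le2nT_0$.
Hence the right-hand side is at most $5nD_nT_0+\sum_{k=1}^n v_k=n^2B_n$.
\end{proof}

\begin{remark}\label{rem:constant}
The constant $5$ can be replaced by $4$.
We have $\sum_{k=1}^nT_k=\sum_{k=1}^n(k-1)a_k$ and
\[
  T_0^2=\sum_{k=1}^n a_k(a_k+2T_k)\le D_n\sum_{k=1}^n(2n-2k+1)a_k,
\]
so the first two terms on the right of \eqref{eq:sum} add up to at most $D_n\sum_{k=1}^n(2n+2k-1)a_k\le4nD_nT_0$.

No constant below $3$ is valid for all $n$.
Glue three unit segments at a common endpoint, let $X_1$ be uniform on two of the tips, and let $\mu$ be the third tip.
Then $a_1=m_1=v_1=1$, whereas $\E(d(S_1,\mu)^2)=4$.
\end{remark}

\begin{remark}
In the version of \cite{ks} that we consulted, the quantity $2\E(d(S_n,\mu))+d(\mu,\mu_{n+1})$ is bounded by $3D_{n+1}$, although the preceding estimate $\E(d(S_n,\mu))\le2D_n$ only gives $5D_{n+1}$.
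With this correction, the argument there leads to the constant $8$.
Theorem \ref{thm:main} confirms that \eqref{eq:ks} is true as stated.
\end{remark}

Since the error in \eqref{eq:step} is deterministic, the same inequality controls the whole path $S_1,\dots,S_n$.
The strong law then follows by Kolmogorov's classical dyadic argument.

\begin{corollary}\label{cor:lln}
In the setting of Theorem \ref{thm:main}, we have for all $\varepsilon>0$
\begin{equation}\label{eq:max}
  \Prob\Bigl(\max_{1\le k\le n}k\,d(S_k,\mu)\ge n\varepsilon\Bigr)\le\frac{B_n}{\varepsilon^2}.
\end{equation}
If $B_n\to0$, then $\E(d(S_n,\mu)^2)\to0$ and $S_n\to\mu$ in probability.
If $\sum_{j\ge1}B_{2^j}<\infty$, then $S_n\to\mu$ almost surely.
\end{corollary}
\begin{proof}
By \eqref{eq:step}, the process
\[
  M_k=W_k^2+\sum_{j=k+1}^n\bigl(2(ja_j+T_j)m_j+v_j\bigr),\qquad 0\le k\le n,
\]
is a non-negative supermartingale.
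It therefore satisfies Ville's inequality $\Prob(\max_kM_k\ge\lambda)\le\E(M_0)/\lambda$ for $\lambda>0$ \cite{ville}.
Now $M_k\ge k^2d(S_k,\mu)^2$, and $M_0$ is the right-hand side of \eqref{eq:sum}, which is at most $n^2B_n$.
This proves \eqref{eq:max}.
The second claim is immediate from \eqref{eq:main}.
For the third, \eqref{eq:max} yields
\[
  \Prob\Bigl(\max_{2^{j-1}<k\le2^j}d(S_k,\mu)\ge2\varepsilon\Bigr)\le\frac{B_{2^j}}{\varepsilon^2},
\]
and the Borel--Cantelli lemma applies.
\end{proof}

The strong law in \cite[Corollary 2]{ks} is the special case of the next statement in which $p>1/2$, $q<\min\{1/4,p-1/2\}$, and $d(X_n,z)\le Cn^q$ almost surely for some constant $C$.

\begin{corollary}\label{cor:slln}
In the setting of Theorem \ref{thm:main}, suppose that
\[
  \frac1n\sum_{k=1}^n d(\mu_k,\mu)=O(n^{-p})\qquad\text{and}\qquad\E(d(X_n,z)^2)=O(n^{2q})
\]
for some $z\in H$, $p>0$ and $0\le q<\min\{1/2,p\}$.
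Then $S_n\to\mu$ almost surely.
\end{corollary}
\begin{proof}
Lemma \ref{lem:var} and the triangle inequality give $a_k^2+v_k\le\E(d(X_k,\mu)^2)=O(k^{2q})$.
As $m_k^2\le v_k$, it follows that $D_n=O(n^q)$ and $B_n=O(n^{q-p}+n^{2q-1})$.
Both exponents are negative, so $\sum_jB_{2^j}<\infty$.
\end{proof}

\section{Discussion}

The choice of $W_k$ is suggested by the noiseless case.
If the $X_k$ are constants on one geodesic ray issuing from $\mu$, the biases add up without cancellation, and $W_k$ does not depend on $k$.
Without the shift, the computation \eqref{eq:step} would produce the square $((k-1)d(S_{k-1},\mu)+a_k)^2$, whose cross term calls for a first moment estimate.
With the shift, this square is the previous term of the telescoping sum and need not be expanded.

Inequality \eqref{eq:sum} is more precise than \eqref{eq:ks}.
It is an equality in the noiseless example above, for variables with common mean $\mu$ in a Hilbert space, and for the tree in Remark \ref{rem:constant}.
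The best universal constant in \eqref{eq:ks} lies between $3$ and $4$, and we have not determined it.
Is it $3$?

\end{document}
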